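# The Minimax Regret of Online Learning with Paid Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with $K$ arms in which the learner sees only the losses it pays for. When arm $i$ has price $c_i$ and $C=\sum_i c_i$, the known regret bound is $O(\sqrt{T\ln K}+(C\ln K)^{1/3}T^{2/3})$, which matches the known lower bound only up to logarithmic factors. We close this gap: for all prices and horizons, the minimax regret has order $\min\{T,\sqrt{T\ln K}+C^{1/3}T^{2/3}\}$. More generally, we determine the minimax regret up to universal constants for every monotone submodular price on sets of observations, both for i.i.d. losses and against adaptive adversaries. We first prove lower bounds in which $C$ is replaced by two functionals of the price, $\Psi$ and $\Gamma$. We then give an algorithm that matches each bound. The results show that (i) a logarithmic factor in the $T^{2/3}$ term is caused by volume discounts and never by unequal prices, and (ii) an adaptive adversary can increase the regret by a factor of order $(\ln\ln K)^{1/3}$, but by no more.

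## 1 Introduction

Prediction with expert advice and the multi-armed bandit are the two basic models of online learning. In both, a learner repeatedly picks one of $K$ arms and competes with the best fixed arm. They differ in their feedback: the first reveals the losses of all arms, and the second reveals only the loss of the chosen arm. The minimax regret of each is known up to constant factors (Cesa-Bianchi and Lugosi, 2006; Audibert and Bubeck, 2010).

In many applications, however, feedback is bought. To learn how a candidate predictor would have done on today's input, one has to run it and have its output graded. Some candidates are much more expensive to evaluate than others. Evaluations may also share work, such as a label or a common feature extractor, so that a set of observations costs less than the sum of its parts.

**Learning with Paid Observations:** Seldin et al. (2014) introduced a model in which the learner may buy any set of observations in each round, and the payments are added to its regret. For per-arm prices with sum $C$, they obtained regret $O(\sqrt{T\ln K}+(C\ln K)^{1/3}T^{2/3})$. For equal prices, they proved a lower bound of $\Omega(\sqrt T+C^{1/3}T^{2/3})$. The upper bound is also achieved by a learner that buys either everything or nothing. It was therefore not known in general what can be gained by choosing *which* arms to observe. We ask two questions. (1) How does the minimax regret depend on the prices? (2) Which purchase rule attains it?

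**Our Contributions:** We answer both questions for per-arm prices, at every horizon and up to universal constants (Corollary 2). The same algorithm removes the corresponding logarithmic factor under a hard per-round budget (Corollary 3). We obtain these results from a characterization that covers all monotone submodular prices, summarized in Table 1. Theorem 1 gives the lower bounds, and Theorems 2 and 3 match them for adaptive and i.i.d. losses respectively.

| Prices | Losses | Previous upper bound | Previous lower bound | This paper (tight) |
|---|---|---|---|---|
| Per-arm | i.i.d., oblivious or adaptive | $C\ln K$ | $C$, for equal prices | $C$ |
| Submodular | i.i.d. | $c([K])\ln K$ | special cases | $\Psi(c)$ |
| Submodular | adaptive | $c([K])\ln K$ | special cases | $\Gamma(c)$ |

*Table 1: The coefficient $x$ in the regret term $x^{1/3}T^{2/3}$. Here $c([K])$ is the price of observing all arms, and $\Psi,\Gamma$ are given in Definition 2.*

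### 1.1 Related Work

**Paid Observations:** The algorithm of Seldin et al. (2014) combines exponential weights $p$ with observation probabilities proportional to $\sqrt{p_i/c_i}$. It also handles prices that change over time, which we do not treat. Tsuchiya and Ito (2024) add gap-dependent guarantees while keeping the logarithmic factor in the worst case. Amin et al. (2015) impose a budget $b$ in each round and prove bounds of $O(\sqrt{TC\ln K/b})$ and $\Omega(\sqrt{TC/b})$.

**Restricted Feedback:** Label-efficient prediction (Cesa-Bianchi et al., 2005) corresponds to a flat fee for all observations. There the logarithm is necessary, and that algorithm yields the previous upper bounds in Table 1. The implicitly normalized forecaster (INF) of Audibert and Bubeck (2010) removes the logarithm for label-efficient bandits. This already gives $C^{1/3}T^{2/3}$ when prices are equal and high enough that one observation per round suffices. Our first algorithm is an INF with new arm-dependent potentials. Eldowa et al. (2023) and Chen et al. (2024) sharpen the logarithmic factors between bandit and full feedback, the latter exactly when arms are observed in disjoint groups.

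**Best Arm Identification:** Median elimination (Even-Dar et al., 2006) finds a near-best arm without a union bound over arms, and Zhou and Tian (2022) treat unequal variances. Hassidim et al. (2020) combine aggressive elimination with a random set of reserve arms, an idea that our second algorithm also uses. Kanarios et al. (2024) bound the cost of identification from below by charging each sample in a change-of-measure inequality at its arm's price. We use that argument for the most expensive arm. Prices that do not add up over arms need a different one.

## 2 Preliminaries

There are $K\ge2$ arms, indexed by $[K]$. The learner knows the horizon $T$ and a price function $c:2^{[K]}\to[0,\infty)$ that is not identically zero. Write $c(i\mid S)=c(S\cup\{i\})-c(S)$ and $c_{\max}=\max_i c(\{i\})$.

**Assumption 1 (Submodular Prices).** *We have $c(\emptyset)=0$, and $c(i\mid S)\ge c(i\mid S')\ge0$ whenever $S\subseteq S'$.*

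Per-arm prices $c(S)=\sum_{i\in S}c_i$ satisfy this assumption, which holds throughout the paper.

**Problem Formulation:** In round $t$, the environment chooses losses $\ell_t\in[0,1]^K$. Simultaneously, the learner chooses an arm $A_t$ and a set $S_t\subseteq[K]$. It incurs $\ell_t(A_t)+c(S_t)$ and observes only $(\ell_t(i))_{i\in S_t}$.

**Definition 1.** *The regret of a learner in an environment is*
$$\max_{j\in[K]}\ \mathbb E\sum_{t=1}^T\big(\ell_t(A_t)+c(S_t)-\ell_t(j)\big).$$

We consider three classes of environments.

- An *i.i.d.* environment draws the vectors $\ell_t$ independently from one distribution, whose coordinates may be dependent.
- An *oblivious* environment fixes the loss sequence in advance.
- An *adaptive* environment may use all past losses, plays and purchases.

The corresponding minimax regrets satisfy $R_T^{\rm iid}\le R_T^{\rm obl}\le R_T^{\rm ad}$. We express them through
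$$\mathcal B_T(x)=\min\big\{T,\ \sqrt{T\ln K}+x^{1/3}T^{2/3}\big\}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants. Scalar functions act on vectors coordinatewise, and $\ln_+x=\max\{0,\ln x\}$.

**Extensions of the Price:** For $y\in[0,\infty)^K$ and $\rho\in[0,1]^K$, define the Lovász extension and the multilinear extension
$$\hat c(y)=\int_0^\infty c(\{i:y_i>v\})\,dv,\qquad F(\rho)=\mathbb E\,c(M_\rho),$$
where $M_\rho$ contains each $i$ independently with probability $\rho_i$. We use three standard facts.

- **(F1)** The function $\hat c$ is monotone, positively homogeneous and subadditive, and $\hat c(\mathbf 1_S)=c(S)$ (Lovász, 1983).
- **(F2)** If a random set $G$ contains each arm with probability at least $\theta$, then $\mathbb E\,c(S\cap G)\ge\theta c(S)$. This follows from $c(S\cap G)\ge\sum_{i\in S\cap G}c(i\mid S\cap[i-1])$. In particular, $F(\theta\rho)\ge\theta F(\rho)$.
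- **(F3)** If $\rho\le\rho'+\rho''$ with $\rho''\ge0$, then $F(\rho)\le F(\rho')+c_{\max}\sum_i\rho''_i$. This follows by coupling $M_\rho$ and $M_{\rho'}$.

## 3 Lower Bound

We begin with the two quantities that govern the regret. Let $Z_1,\dots,Z_K$ be independent exponential variables with mean one.

**Definition 2.** *A schedule is a nondecreasing function $r:[0,\infty)\to(0,\infty)$ with $\int_0^\infty ds/r(s)\le1$. Define*
$$\Psi=\Psi(c)=\mathbb E\,\hat c(Z_1,\dots,Z_K),\qquad \Gamma=\Gamma(c)=\inf_{\text{schedules }r_1,\dots,r_K}\mathbb E\,\hat c\big(r_1(Z_1),\dots,r_K(Z_K)\big).$$

**Theorem 1.** *For every $K\ge2$, $T\ge1$ and price $c$,*
$$R_T^{\rm iid}\gtrsim\mathcal B_T(\Psi)\qquad\text{and}\qquad R_T^{\rm ad}\gtrsim\mathcal B_T(\Gamma).$$

The proof is in Appendix A. A standard change of measure bounds how often each arm is observed. That is not enough here, because the learner can save money by correlating its purchases. We use the likelihood ratios of different arms to construct a set of *independently* marked arms, and show that the learner pays a constant fraction of the price of this set.

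**The Constants $\Psi$ and $\Gamma$:** Suppose all arms are equally good. By chance, each arm collects evidence of being better than the rest by $\varepsilon$, and $Z_i$ models the peak of this evidence in nats. Dismissing it takes about $Z_i/\varepsilon^2$ observations, which explains $\Psi$.

Against an adversary, an arm can become good at any time, so monitoring never ends. A schedule says that an arm with $s$ nats of evidence is observed at a rate proportional to $r(s)$. The integral $\int ds/r(s)$ is then the time needed to discover a good arm, and $\Gamma$ is the cheapest way to keep that time bounded for every arm.

**Proposition 1.** *Let $\bar c_k$ be the average price of a set of $k$ arms. Then $\Psi=\sum_{k=1}^K\bar c_k/k$ and*
$$c([K])\le\Psi\le\Gamma\le\big(8+4\ln(1+\ln K)\big)\Psi.$$
*For per-arm prices, $\Psi=C$ and $\Gamma=4C$, and the schedule $r_i(s)=2e^{s/2}$ is optimal.*

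**Corollary 1.** *For arbitrary per-arm prices, $R_T^{\rm iid}\gtrsim\mathcal B_T(C)$.*

## 4 Minimax Optimal Algorithm

We now present Price-Adapted INF ($\mathsf{PINF}$), which matches the lower bound against adaptive environments. It has three parts: a prior, a playing rule and a purchase rule.

**Prior:** The definition of $\Gamma$ refers to independent evidence levels, whereas an adversary can put any set of arms in the lead. A suitable prior makes the worst case comparable to the independent case.

Let $r_1,\dots,r_K:[0,\infty)\to[0,\infty)$ be nondecreasing, and write $r(Z)=(r_i(Z_i))_i$. Suppose that $B=\mathbb E\,\hat c(r(Z))$ is positive and finite. Let $y^{i\leftarrow x}$ denote $y$ with coordinate $i$ replaced by $x$. Define
$$a_i=\mathbb E\big[\hat c(r(Z))-\hat c(r(Z)^{i\leftarrow0})\big],\qquad \pi_i=\frac{a_i}{2B}+\frac1K\Big(1-\sum_j\frac{a_j}{2B}\Big).\tag{1}$$
Thus an arm has a large prior weight when its expected marginal price is large.

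**Proposition 2 (Price Domination).** *The vector $\pi$ is a probability distribution with $\pi_i\ge1/(2K)$. For every $s\in[0,\infty)^K$,*
$$\hat c\big(r_1(s_1),\dots,r_K(s_K)\big)\le B\Big(1+2\sum_i\pi_ie^{s_i}\Big).$$

**Playing Rule and Purchase Rule:** Given schedules $r_i$ and a parameter $\gamma>0$, define for $p>0$
$$q_i(p)=\min\big\{1,\ \gamma\,r_i\big(1+\ln_+(p/\pi_i)\big)\big\},\qquad g_i(p)=\int_{\pi_i}^p\frac{dz}{z\,q_i(z)}.$$
An arm that is played with probability $p$ is observed with probability $q_i(p)$. The function $g_i$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$. It makes each arm's learning rate proportional to its observation probability.

> **Algorithm 1: Price-Adapted INF ($\mathsf{PINF}$)**
>
> **Input:** schedules $r_i$, the prior $\pi$ from (1), and $\gamma,\eta>0$. Set $\hat L_0=0$.
>
> For $t=1,\dots,T$:
> 1. Set $p_{t,i}=g_i^{-1}(\lambda_t-\eta\hat L_{t-1}(i))$, with $\lambda_t$ chosen so that $\sum_ip_{t,i}=1$.
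> 2. Play $A_t\sim p_t$. *(Playing Rule)*
> 3. Draw $U_t$ uniformly from $[0,1]$ and buy $S_t=\{i:q_i(p_{t,i})>U_t\}$. *(Purchase Rule)*
> 4. Set $\hat\ell_t(i)=\ell_t(i)\mathbf 1\{i\in S_t\}/q_i(p_{t,i})$ and $\hat L_t=\hat L_{t-1}+\hat\ell_t$.

**Theorem 2 (Adaptive Upper Bound).** *Let $D=\ln(2eK)+2/\gamma$ and $\eta=\sqrt{2D/T}$. In every adaptive environment, $\mathsf{PINF}$ pays at most $12\gamma B$ per round in expectation, and its regret excluding payments is at most $\sqrt{2TD}$. With $\gamma=(12B)^{-2/3}T^{-1/3}$, its regret is at most*
$$\sqrt{2T\ln(2eK)}+3(12B)^{1/3}T^{2/3}.$$
*Consequently, $R_T^{\rm ad}\asymp\mathcal B_T(\Gamma)$.*

Proposition 2 and Theorem 2 are proved in Appendix B.

**Per-Arm Prices:** Here the algorithm is explicit. The prior is $\pi_i=c_i/(2C)+1/(2K)$, and the observation probability is proportional to $\max\{1,\sqrt{p_i/\pi_i}\}$, capped at one. Taking $B=4C$ in Theorem 2 and using Corollary 1 closes the gap left by Seldin et al. (2014).

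**Corollary 2.** *For arbitrary per-arm prices, $\mathsf{PINF}$ has regret at most $\sqrt{2T\ln(2eK)}+11\,C^{1/3}T^{2/3}$, and*
$$R_T^{\rm iid}\asymp R_T^{\rm obl}\asymp R_T^{\rm ad}\asymp\min\big\{T,\ \sqrt{T\ln K}+C^{1/3}T^{2/3}\big\}.$$

A different rounding in step 3 improves the bound of Amin et al. (2015).

**Corollary 3.** *For per-arm prices and any $b\ge c_{\max}$, there is a learner that pays at most $b$ in every round and whose regret excluding payments is at most $2\sqrt{T(\ln(2eK)+192\,C/b)}$.*

## 5 Low Cost Algorithm for Stochastic Losses

With i.i.d. losses, a dismissed arm never needs to be examined again, so all arms can be tested on a common timetable. Quantile Elimination ($\mathsf{QE}$) uses this to pay according to $\Psi$ instead of $\Gamma$. In this section, $\pi$ is the prior (1) for $r_i(s)=s$, so that $B=\Psi$.

**Sampling Rule:** Each stage doubles the number of observations and squares the bound on the prior mass of the surviving arms. Proposition 2 then bounds the total price, whichever arms survive.

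**Decision Rule:** The best arm may be eliminated early when many arms are nearly as good. Each stage therefore nominates one random arm from its top group. The final choice is made among the nominees, so the errors of different stages do not add up.

> **Algorithm 2: Quantile Elimination ($\mathsf{QE}$)**
>
> **Input:** an integer $m\ge1$. Set $\mathcal A_1=[K]$.
>
> For $k=1,\dots,\lceil\log_2\ln(2K)\rceil$:
> 1. Buy $\mathcal A_k$ for $m2^k$ rounds. Let $\hat\mu_{i,k}$ be the average loss of arm $i$ in these rounds.
> 2. If $\pi(\mathcal A_k)<e^{-2^k}$, set $\mathcal A_{k+1}=\mathcal A_k$ and go to the next stage.
> 3. Let $\tau_k$ be the least $\tau$ with $\pi(\{i\in\mathcal A_k:\hat\mu_{i,k}\le\tau\})\ge e^{-2^k}$.
> 4. Draw a nominee $J_k$ from $\pi$ conditioned on $\{i\in\mathcal A_k:\hat\mu_{i,k}\le\tau_k\}$.
> 5. Set $\mathcal A_{k+1}=\{i\in\mathcal A_k:\hat\mu_{i,k}<\tau_k\}$.
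>
> **Return** the nominee $J$ of the stage with the smallest $\tau_k$.

**Proposition 3.** *In an i.i.d. environment with mean losses $\mu$, $\mathsf{QE}$ takes at most $4m\ln(2K)$ rounds, pays at most $44m\Psi$, and satisfies $\mathbb E\mu_J-\min_i\mu_i\le3/\sqrt m$.*

Running $\mathsf{QE}$ with doubling values of $m$ and then committing to its output gives the following result. Both proofs are in Appendix C.

**Theorem 3 (Stochastic Upper Bound).** *For every $K\ge2$, $T\ge1$ and price $c$, we have $R_T^{\rm iid}\asymp\mathcal B_T(\Psi)$.*

## 6 Examples

**Shared Fees:** Partition the arms into groups $G$, and charge a fee $c_G$ for observing any nonempty subset of $G$. Then
$$\Psi\asymp\Gamma\asymp\sum_Gc_G\ln(e|G|).\tag{2}$$
One group gives label-efficient prediction, and singleton groups give per-arm prices. In between, each fee is multiplied by the logarithm of the number of arms that share it.

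**Volume Discounts at Many Scales:** The two constants can differ even when the price depends only on the number of observations.

**Proposition 4.** *Let $L=\lfloor\log_4\ln K\rfloor\ge1$ and*
$$c(S)=\sum_{k=1}^L4^{-k}\min\big\{1,\ e^{4^k}|S|/K\big\}.$$
*Then $\Psi\le2L$ and $\Gamma\ge3L^2/8$.*

**Discussion:** For this price and all sufficiently large $T$, the ratio $R_T^{\rm ad}/R_T^{\rm iid}$ has order $(\ln\ln K)^{1/3}$. By Proposition 1, no submodular price gives a larger order. Both constants are therefore needed, and the difference between Theorems 2 and 3 is not a loss in the analysis. Appendix D verifies both examples.

## 7 Conclusion

We determined the minimax regret of learning with paid observations for arbitrary per-arm prices, in i.i.d., oblivious and adaptive environments. For all monotone submodular prices, we determined it in i.i.d. and adaptive environments. For oblivious environments with general submodular prices, our bounds are tight only up to a factor of order $(\ln\ln K)^{1/3}$. Closing that gap, and treating prices that are not submodular, remain open.

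## Appendix A: Proofs for the Lower Bound

### A.1 Setup and Main Lemma

Fix a learner whose regret is at most $R>0$ on the class under consideration. If $R\ge T/128$, there is nothing to prove. Otherwise put $\varepsilon=1/\lfloor T/(64R)\rfloor$. Then $1/\varepsilon$ is an integer and
$$\varepsilon\le\tfrac12,\qquad R\le\varepsilon T/64,\qquad\varepsilon\le96R/T.\tag{3}$$
By the last inequality, it suffices to prove $\ln K\le2\varepsilon^2T$ and $\Psi\lesssim\varepsilon^2R$ for the i.i.d. class, and in addition $\Gamma\lesssim\varepsilon^2R$ for the adaptive class.

The *transcript* consists of the plays, the purchases and the observed losses. Let $P$ be its law when all losses are independent Bernoulli$(1/2)$ variables. In this environment the regret equals the expected payment, so
$$\mathbb E_P\sum_tc(S_t)\le R.\tag{4}$$
Let $N_i$ be the number of observations of arm $i$, and let $Y_i$ be the fraction of rounds in which it is played.

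A *perturbation of arm $i$* is an environment specified by flags $f_t\in\{0,1\}$, each a function of the transcript before round $t$. When $f_t=1$, the loss of arm $i$ is Bernoulli$((1-\varepsilon)/2)$. Everything else is as under $P$. The *exposure* of the perturbation is the maximum over transcripts of $\sum_tf_t\mathbf 1\{i\in S_t\}$.

If $Q$ is the law of the transcript under a perturbation, then the regret is at least
$$\frac\varepsilon2\,\mathbb E_Q\sum_tf_t\mathbf 1\{A_t\ne i\}.\tag{5}$$
The likelihood ratio of $Q$ to $P$ after $t$ rounds is
$$X(t)=\prod_{t'\le t:\ f_{t'}=1,\ i\in S_{t'}}\big(1+\varepsilon(1-2\ell_{t'}(i))\big).$$
Each factor has conditional mean $1$ under $P$ and $1+\varepsilon^2$ under $Q$. If $m(t)$ counts the factors, then $X(t)(1+\varepsilon^2)^{-m(t)}$ is a $Q$-martingale with mean one. For exposure at most $n$, this gives $\mathbb E_PX(T)^2=\mathbb E_QX(T)\le e^{\varepsilon^2n}$. By Cauchy–Schwarz and $Y_i^2\le Y_i$,
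$$\mathbb E_QY_i\le\big(e^{\varepsilon^2n}\,\mathbb E_PY_i\big)^{1/2}.\tag{6}$$

Put $\nu_i=1/K+\mathbb E_PY_i$ and $b_i=\ln_+(1/(1024\nu_i))$. Since $\sum_i\nu_i=2$,
$$b_i\le\ln K,\qquad\sum_ie^{-b_i}\le2048.\tag{7}$$
Moreover, (6) gives
$$\mathbb E_QY_i\le1/32\qquad\text{if }b_i>0\text{ and the exposure is at most }b_i/\varepsilon^2.\tag{8}$$

Both lower bounds rest on the next lemma, which is proved in Section A.4.

**Lemma 1 (Price of Responding).** *Let $H\subseteq[K]$ be a function of the transcript, and let $n\in\{0,1,\dots,\infty\}^K$. Suppose that every arm $i$ with $n_i<\infty$ has a perturbation $Q_i$ with exposure at most $n_i$ and $Q_i(i\in H)\ge1/2$. Then*
$$\mathbb E_P\,c(H)\ge\tfrac1{512}F\big(e^{-\varepsilon^2n}\big).$$

### A.2 Proof of Theorem 1 for I.I.D. Losses

Let $\bar Q_i$ be the perturbation of arm $i$ whose flags all equal one. It is an i.i.d. environment, so (3) and (5) give $\mathbb E_{\bar Q_i}Y_i\ge31/32$.

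*Step 1: the number of arms.* Some arm has $\mathbb E_PY_i\le1/K$. Applying (6) to it with $n=T$ gives
$$\varepsilon^2T\ge\ln K+2\ln(31/32)\ge\tfrac12\ln K.\tag{9}$$

*Step 2: the most expensive arm.* Choose $i$ with $c(\{i\})=c_{\max}$. Let $Q^+$ be the law obtained from $P$ by raising the mean loss of arm $i$ to $(1+\varepsilon)/2$. The regret bound under $Q^+$ gives $\mathbb E_{Q^+}Y_i\le1/32$ and $c_{\max}\mathbb E_{Q^+}N_i\le R$.

The total variation distance between $Q^+$ and $\bar Q_i$ is therefore at least $15/16$. By Pinsker's inequality and the chain rule,
$$1\le\mathrm{KL}(Q^+\Vert\bar Q_i)=\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\ \mathbb E_{Q^+}N_i\le3\varepsilon^2\,\mathbb E_{Q^+}N_i.$$
Hence $c_{\max}\le3\varepsilon^2R$.

*Step 3: all arms together.* Fix an integer $n\ge1$ and an arm $i$ with $\varepsilon^2n\le b_i$. Let $Q_{i,n}$ keep its flag on until arm $i$ has been observed $n$ times. This perturbation has exposure at most $n$, and it agrees with $\bar Q_i$ on the event $\{N_i<n\}$.

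Suppose that $Q_{i,n}(N_i<n)>1/2$. By (5) and (8), the regret under $\bar Q_i$ is then at least
$$\frac{\varepsilon T}2\,\mathbb E_{Q_{i,n}}\big[\mathbf 1\{N_i<n\}(1-Y_i)\big]\ge\frac{\varepsilon T}2\Big(\frac12-\frac1{32}\Big)>R,$$
a contradiction. So Lemma 1 applies to $H_n=\{i:N_i\ge n\}$ and gives
$$\mathbb E_P\,c(H_n)\ge\tfrac1{512}F(\rho^{(n)}),\qquad\rho_i^{(n)}=e^{-\varepsilon^2n}\,\mathbf 1\{\varepsilon^2n\le b_i\}.$$

Let $V_i=\lfloor\min\{Z_i,b_i\}/\varepsilon^2\rfloor$. These variables are independent and satisfy $\Pr(V_i\ge n)=\rho_i^{(n)}$. By (4) and (F1),
$$R\ge\mathbb E_P\,\hat c(N)=\sum_{n\ge1}\mathbb E_P\,c(H_n)\ge\tfrac1{512}\,\mathbb E\,\hat c(V).$$
We have $Z_i\le\varepsilon^2V_i+\varepsilon^2+(Z_i-b_i)_+$ and $\mathbb E(Z_i-b_i)_+=e^{-b_i}$. Thus (F1) and (7) yield
$$\Psi\le512\,\varepsilon^2R+\varepsilon^2c([K])+2048\,c_{\max}.$$
Finally, $\varepsilon^2c([K])\le\Psi/4$ by Proposition 1, and $c_{\max}\le3\varepsilon^2R$ by Step 2. Hence $\Psi\lesssim\varepsilon^2R$. ∎

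### A.3 Proof of Theorem 1 for Adaptive Losses

The conclusions of Section A.2 still hold, since i.i.d. environments are adaptive. We use the learner to construct schedules whose price is $O(\varepsilon^2R)$.

Let $U\ge0$ be the least integer with $4^U\ge\ln K$, and let $T'$ be the largest power of two with $T'\le T$. By (9) we have $\ln K\le T/2$, which implies $2^U\le T'$. For $5\le u\le U$, let $\mathcal W_u$ be the partition of the first $T'$ rounds into $2^u$ consecutive windows of equal length. If $U<5$, Steps 1–3 are vacuous.

Put $v_u=2^u/\varepsilon^2$. For $W\in\mathcal W_u$, let $N_i(W)$ count the observations of arm $i$ in $W$, and let
$$H(W)=\{i:N_i(W)\ge v_u\}.$$

*Step 1: splitting the payment across scales.* We claim that every transcript satisfies
$$\sum_tc(S_t)\ge\sum_{u=5}^U\frac{v_u}2\sum_{W\in\mathcal W_u}c(H(W)).\tag{10}$$
Let $\Xi_u=\sum_{W\in\mathcal W_u}\hat c(\min\{N(W),v_u\})$. By (F1), the payment is at least $\Xi_U$. For $u>5$, the definition of $\hat c$ gives
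$$\hat c(\min\{N(W),v_u\})\ge\hat c(\min\{N(W),v_{u-1}\})+\frac{v_u}2\,c(H(W)).$$
Sum this over $W$, and apply (F1) to the two halves of each window in $\mathcal W_{u-1}$. This gives $\Xi_u\ge\Xi_{u-1}+\frac{v_u}2\sum_{W\in\mathcal W_u}c(H(W))$. Since also $\Xi_5\ge v_5\sum_{W\in\mathcal W_5}c(H(W))$, the claim follows.

*Step 2: response thresholds.* Let $\sigma_i(W)$ be $\varepsilon^2$ times the least exposure of a perturbation $Q$ of arm $i$ with $Q(i\in H(W))\ge1/2$. Set $\sigma_i(W)=\infty$ if there is no such perturbation. By Lemma 1,
$$\mathbb E_P\,c(H(W))\ge\tfrac1{512}F(e^{-\sigma(W)}).$$
Let $\sigma_{i,u}\in[0,\infty]$ be the least value such that at least one eighth of the windows in $\mathcal W_u$ satisfy $\sigma_i(W)\le\sigma_{i,u}$.

For a uniformly random $W\in\mathcal W_u$, the set $\{i:\sigma_i(W)\le\sigma_{i,u}\}$ contains each arm with probability at least $1/8$. By (F2) and monotonicity, the average of $F(e^{-\sigma(W)})$ over $\mathcal W_u$ is at least $F(e^{-\sigma_{\cdot,u}})/8$. With (4) and (10), we obtain
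$$\sum_{u=5}^U4^uF(e^{-\sigma_{\cdot,u}})\le8192\,\varepsilon^2R.\tag{11}$$

*Step 3: the thresholds are small.* Put $s_{i,u}=\min\{\sigma_{i,u},b_i\}$. We claim that every arm $i$ satisfies
$$\sum_{u=5}^U4^{-u}s_{i,u}\le1.\tag{12}$$
Suppose this fails for some $i$, so that in particular $b_i>0$. We construct a perturbation of arm $i$ with regret greater than $R$.

Let $\bar s_4=0$ and $\bar s_u=\max_{5\le u'\le u}s_{i,u'}$. Summation by parts gives
$$\sum_{u=5}^U4^{-u}(\bar s_u-\bar s_{u-1})\ge\frac34\sum_{u=5}^U4^{-u}\bar s_u>\frac34.$$
So there is $\theta\in(0,1)$ for which the numbers $d_u=\theta4^{-u}(\bar s_u-\bar s_{u-1})$ sum to $1/2$.

Identify the first $T'$ rounds with the interval $[0,1)$. Starting from an offset $\omega\in[0,1/2]$, lay down consecutive intervals $I_5,\dots,I_U$ of lengths $d_5,\dots,d_U$. Call $W\in\mathcal W_u$ *bad* if $\sigma_i(W)<\sigma_{i,u}$. The bad windows of each level have total length less than $1/8$. For a uniform $\omega$, those of level $u$ cover an expected length of at most $d_u/4$ inside $I_u$. Fix an $\omega$ for which these lengths sum to at most $1/8$.

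Select, for every $u$, the windows of $\mathcal W_u$ that lie inside $I_u$ and are not bad. The selected windows are disjoint, and their total length is at least
$$\frac12-\frac18-\sum_{u\ge5}2\cdot2^{-u}=\frac14.$$

Define a perturbation $Q$ of arm $i$ as follows. In a selected window of level $u$, the flag is on until arm $i$ has been observed $v_u$ times in that window. Outside the selected windows, the flag is off. At most $d_u2^u$ windows of level $u$ are selected. So $\varepsilon^2$ times the exposure accumulated through level $u$ is at most
$$\sum_{u'=5}^ud_{u'}4^{u'}=\theta\bar s_u.$$

Let $W$ be a selected window of level $u$. Then $d_u>0$, so $\bar s_u=s_{i,u}>0$ and
$$\theta\bar s_u<s_{i,u}\le\sigma_{i,u}\le\sigma_i(W).$$
Turning the flag off permanently after $W$ does not change the probability of $\{i\in H(W)\}$. The definition of $\sigma_i(W)$ therefore gives $Q(i\in H(W))<1/2$.

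When $i\notin H(W)$, the flag is on throughout $W$. Hence $\mathbb E_Q\sum_tf_t\ge T'/8>T/16$. The total exposure is at most $b_i/\varepsilon^2$, so (8) applies. By (5), the regret exceeds
$$\frac\varepsilon2\Big(\frac T{16}-\frac T{32}\Big)=\frac{\varepsilon T}{64}\ge R.$$
This contradiction proves (12).

*Step 4: the schedules.* Set $s_{i,u}=0$ for $0\le u<5$, and $s_{i,u}=b_i$ for $u>\max\{U,4\}$. Define
$$s'_{i,u}=s_{i,u}+2u,\qquad r_i(s)=9\sum_{u\ge0}4^u\,\mathbf 1\{s\ge s'_{i,u}\}.$$
The function $r_i$ is finite, positive and nondecreasing. If $u$ is the largest index with $s\ge s'_{i,u}$, then $r_i(s)\ge9\cdot4^u$ and $s<s'_{i,u+1}$. Using (12), $b_i\le4^U$ and $\sum_uu4^{-u}=4/9$, we get
$$\int_0^\infty\frac{ds}{r_i(s)}\le\frac49\sum_{u\ge1}4^{-u}s'_{i,u}\le\frac49\Big(1+\frac13+\frac89\Big)<1.$$
So each $r_i$ is a schedule, and (F1) gives $\Gamma\le9\sum_{u\ge0}4^uF(e^{-s'_{\cdot,u}})$.

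The terms with $u<5$ contribute $O(c([K]))$. For $u\ge5$, (F3) and (7) give
$$F(e^{-s'_{\cdot,u}})\le\mathbf 1\{u\le U\}\,F(e^{-\sigma_{\cdot,u}})+2048\,e^{-2u}c_{\max}.$$
Since $\sum_u4^ue^{-2u}<\infty$, (11) yields $\Gamma\lesssim\varepsilon^2R+c([K])$. Finally, $c([K])\le\Psi\lesssim\varepsilon^2R$ by Section A.2. ∎

### A.4 Proof of Lemma 1

We first show that a set which captures each element of a product set with constant probability also captures a constant fraction of its price. Chekuri et al. (2014) prove a related inequality for monotone selection rules. Here the selection is arbitrary.

**Lemma 2.** *Let $M$ have the law of $M_\rho$, and let $\beta\in(0,1]$. Let $H$ be any jointly distributed set with $\Pr(i\in H\cap M)\ge\beta\rho_i$ for all $i$. Then $\mathbb E\,c(H)\ge\beta^2F(\rho)/4$.*

*Proof.* Give the arms independent uniform labels $\theta_j\in[0,1]$, independent of $(H,M)$. Let $M(\theta)=\{j\in M:\theta_j<\theta\}$ and $w_i=c(i\mid M(\theta_i))$. By telescoping and Assumption 1,
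$$c(M)=\sum_{i\in M}w_i,\qquad c(H)\ge c(H\cap M)\ge\sum_{i\in H\cap M}w_i.$$
Fix $v\ge0$ and an arm $i$ with $\rho_i>0$. Let $h(\theta)=\Pr\big(c(i\mid M(\theta)\setminus\{i\})>v\big)$. Conditioning on $\theta_i$ gives
$$\Pr(w_i>v\mid i\in M)=\int_0^1h(\theta)\,d\theta,$$
$$\Pr(w_i>v,\ i\in H\mid i\in M)\ge\int_0^1\big(h(\theta)-1+\beta\big)_+\,d\theta.$$

The function $h$ is nonincreasing. For an integer $k\ge1$ with $k\theta\le1$, the set $M(k\theta)$ stochastically contains the union of $k$ independent copies of $M(\theta)$. Since marginal prices decrease as the set grows, $h(k\theta)\le h(\theta)^k$.

Let $\theta_0$ be the supremum of $\{0\}\cup\{\theta\in[0,1]:h(\theta)\ge1-\beta/2\}$. The second integral is at least $\beta\theta_0/2$. The first integral is at most $2\theta_0/\beta$. This is clear if $\theta_0=1$. Otherwise, for each $\theta\in(\theta_0,1]$ it is at most $\theta\sum_{k\ge0}(1-\beta/2)^k=2\theta/\beta$, and we let $\theta\downarrow\theta_0$.

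The second probability is thus at least $\beta^2/4$ times the first. Integrate over $v$, multiply by $\rho_i$, and sum over $i$. ∎

*Proof of Lemma 1.* Let $n_i<\infty$, and let $X_i(t)$ be the likelihood ratio of $Q_i$. Ville's inequality for the martingale in Section A.1 gives
$$Q_i\Big(\max_tX_i(t)\ge4e^{\varepsilon^2n_i}\Big)\le\frac14.$$
Turn the flag off permanently once this level is reached. The resulting perturbation $Q_i'$ satisfies $Q_i'(i\in H)\ge1/4$. Its final likelihood ratio $X_i'$ is at most $1/\rho_i$, where $\rho_i=e^{-\varepsilon^2n_i}/8$. If $n_i=\infty$, put $\rho_i=0$ and $X_i'=1$.

Under $P$, given the past and the current purchase, the new likelihood factors of different arms are independent and have mean one. Hence $\mathbb E_P\prod_{i\in J}X_i'=1$ for every $J\subseteq[K]$.

Draw a transcript from $P$. Given the transcript, put each arm $i$ in a set $M$ independently with probability $\rho_iX_i'$. Then $\Pr(J\subseteq M)=\prod_{i\in J}\rho_i$ for every $J$, so $M$ has the law of $M_\rho$. Also,
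$$\Pr(i\in H\cap M)=\rho_i\,\mathbb E_P\big[X_i'\mathbf 1\{i\in H\}\big]=\rho_i\,Q_i'(i\in H)\ge\rho_i/4.$$
Lemma 2 and (F2) now give $\mathbb E_P\,c(H)\ge F(\rho)/64\ge F(e^{-\varepsilon^2n})/512$. ∎

## Appendix B: Regret Upper Bound for $\mathsf{PINF}$

### B.1 Proof of Proposition 2

For all sets $S$ and $S'$, Assumption 1 gives
$$\sum_i\big[c(S)-c(S\setminus\{i\})\big]\le c(S),\qquad c(S')\le c(S)+\sum_{i\in S'}c(i\mid S\setminus\{i\}).$$
The second inequality is the one behind the correlation gap bound of Calinescu et al. (2007).

Fix $y\ge0$. Apply both inequalities to $S=\{i:r_i(Z_i)>v\}$ and $S'=\{i:y_i>v\}$, integrate over $v$, and take expectations. The first gives $\sum_ia_i\le B$. So $\pi$ is a distribution with $\pi_i\ge1/(2K)$ and $a_i\le2B\pi_i$. The second gives
$$\hat c(y)\le B+\sum_i\delta_i(y_i),\qquad\delta_i(x)=\mathbb E\big[\hat c(r(Z)^{i\leftarrow x})-\hat c(r(Z)^{i\leftarrow0})\big].$$
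Each $\delta_i$ is nonnegative and nondecreasing. By independence,
$$a_i=\mathbb E\,\delta_i(r_i(Z_i))\ge e^{-s_i}\,\delta_i(r_i(s_i)).$$
Taking $y_i=r_i(s_i)$ completes the proof. ∎

### B.2 Proof of Theorem 2

*Payments.* Write $q_{t,i}=q_i(p_{t,i})$ and $s_i=1+\ln_+(p_{t,i}/\pi_i)$. Then $\sum_i\pi_ie^{s_i}=e\sum_i\max\{\pi_i,p_{t,i}\}\le2e$. Given the past, the expected payment is $\hat c(q_t)$, and Proposition 2 gives
$$\hat c(q_t)\le\gamma B(1+4e)\le12\gamma B.\tag{13}$$

*Losses.* We follow the usual potential argument for INF. Let $\Phi_i(x)=\int_{-\infty}^xg_i^{-1}(z)\,dz$. Every schedule satisfies $r(1)\ge1$, so $q_i(\pi_i)\ge\min\{1,\gamma\}$. For $z\le0$ we have $g_i^{-1}(z)=\pi_ie^{q_i(\pi_i)z}$. Thus $\Phi_i$ is finite, and $\Phi_i(0)\le\pi_i(1+1/\gamma)$.

Let $p=g_i^{-1}(x)$. Since $p\mapsto p\,q_i(p)$ is increasing, we have $g_i^{-1}(x-z)\ge p-p\,q_i(p)z$ for $z\ge0$. Integrating gives
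$$\Phi_i(x-z)\le\Phi_i(x)-pz+\tfrac12\,p\,q_i(p)z^2\qquad(z\ge0).\tag{14}$$

Define
$$V_t=\min_\lambda\Big\{\sum_i\Phi_i\big(\lambda-\eta\hat L_t(i)\big)-\lambda\Big\}.$$
The objective is convex, and its minimizer is $\lambda_{t+1}$. Evaluating it at $\lambda_t$ and using (14), we get
$$V_t\le V_{t-1}-\eta\langle p_t,\hat\ell_t\rangle+\frac{\eta^2}2\sum_ip_{t,i}\,q_{t,i}\,\hat\ell_t(i)^2.$$

Since $\lambda_1=0$, we have $V_0\le1+1/\gamma$. For every arm $j$,
$$V_T\ge-\lambda_{T+1}=-g_j(p_{T+1,j})-\eta\hat L_T(j)\ge-g_j(1)-\eta\hat L_T(j).$$
The schedule condition bounds the first term:
$$g_j(1)=\int_0^{\ln(1/\pi_j)}\max\Big\{1,\frac1{\gamma\,r_j(1+s)}\Big\}\,ds\le\ln(2K)+\frac1\gamma.$$
Combining these inequalities gives
$$\sum_t\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_t(j)\big)\le\frac D\eta+\frac\eta2\sum_{t,i}p_{t,i}\,q_{t,i}\,\hat\ell_t(i)^2.\tag{15}$$

Given the past and $\ell_t$, the estimate $\hat\ell_t$ is unbiased and $\mathbb E[q_{t,i}\hat\ell_t(i)^2]\le1$. So the regret excluding payments is at most $D/\eta+\eta T/2=\sqrt{2TD}$. Adding (13), the regret is at most
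$$\sqrt{2T\ln(2eK)}+2\sqrt{T/\gamma}+12\gamma BT.$$
The stated value of $\gamma$ gives the claimed bound.

Choose schedules with $B\le2\Gamma$. Since a learner that buys nothing has regret at most $T$, we obtain $R_T^{\rm ad}\lesssim\mathcal B_T(\Gamma)$. Theorem 1 gives the reverse inequality. ∎

### B.3 Proof of Corollary 3

Take $r_i(s)=2e^{s/2}$ and $\gamma=b/(96C)$. By (13), $\sum_ic_iq_{t,i}\le b/2$. In particular, the values $q_{t,i}$ of the arms with $c_i>b/2$ sum to at most one. In each round, toss a fair coin.

- On heads, buy at most one of these expensive arms, choosing arm $i$ with probability $q_{t,i}$.
- On tails, lay out the other arms from the origin as consecutive intervals of lengths $q_{t,i}$, in order of decreasing price. Buy the arms whose intervals meet $\{U_t,U_t+1,\dots\}$.

On tails, the first arm bought costs at most $b/2$. Each later arm costs at most the average price over the unit interval before its point. So the total is at most $b/2+\sum_ic_iq_{t,i}\le b$.

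Arm $i$ is observed with probability $q_{t,i}/2$, and we use this probability in $\hat\ell_t$. Inequality (15) then bounds the regret excluding payments by $D/\eta+\eta T$. Take $\eta=\sqrt{D/T}$. ∎

## Appendix C: Regret Upper Bound for $\mathsf{QE}$

### C.1 Proof of Proposition 3

Let $\bar k=\lceil\log_2\ln(2K)\rceil$. The number of rounds is at most $m2^{\bar k+1}\le4m\ln(2K)$. By construction, $\pi(\mathcal A_{k+1})<e^{-2^k}$. Since $\pi_i\ge1/(2K)$, the set $\mathcal A_{\bar k+1}$ is empty.

*Payments.* Let $k_i$ be the last stage in which arm $i$ is bought, and put $s_i=2^{k_i-2}$. Arm $i$ is observed $N_i\le8ms_i$ times. Also,
$$\sum_i\pi_ie^{s_i}\le e^{1/2}+\sum_{k\ge2}e^{-2^{k-1}+2^{k-2}}<2.2.$$
The purchased sets are nested, so the payment equals $\hat c(N)$. By Proposition 2, it is at most $8m\Psi(1+4.4)\le44m\Psi$.

*Accuracy.* Let $i^*$ be a best arm. For the analysis, define $\hat\mu_{i,k}$ also for arms that are not observed in stage $k$. Put $\zeta_k=\hat\mu_{i^*,k}-\mu_{i^*}$. Put $\xi_k=\mu_{J_k}-\hat\mu_{J_k,k}$, or $\xi_k=0$ if stage $k$ has no nominee.

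Arm $i^*$ is removed in some stage $k^*$. If $J$ comes from stage $\hat k$, then
$$\hat\mu_{J,\hat k}\le\tau_{\hat k}\le\tau_{k^*}\le\hat\mu_{i^*,k^*}.$$
Hence $\mu_J-\mu_{i^*}\le\max_k\xi_k+\max_k\zeta_k$.

Given the losses, the probability that $J_k=i$ is at most $\pi_ie^{2^k}$. For $x\ge1$, Hoeffding's inequality therefore gives
$$\Pr\big(\xi_k>x/\sqrt m\big)\le e^{2^k(1-2x^2)}\le e^{-2^kx^2}.$$
The same bound holds for $\zeta_k$. The sum of these bounds over $k\ge1$ is at most $e^{-x^2}$. So each maximum has expectation at most $(1+\int_1^\infty e^{-x^2}dx)/\sqrt m\le1.5/\sqrt m$. ∎

### C.2 Proof of Theorem 3

Let $\Lambda=\ln(2K)$ and $m^*=\min\{T/(8\Lambda),(T/\Psi)^{2/3}\}$. If $m^*<1$, then $\mathcal B_T(\Psi)\gtrsim T$, and it suffices to buy nothing.

Otherwise, let $\bar m$ be the largest power of two with $\bar m\le m^*$. Run $\mathsf{QE}$ with $m=1,2,4,\dots,\bar m$, which takes at most $8\bar m\Lambda\le T$ rounds, and then stop buying. Play arbitrarily during the first run. Afterwards, always play the output of the latest completed run.

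That output is independent of the current losses. By Proposition 3, the regret is at most
$$4\Lambda+\sum_{m\in\{2,4,\dots,\bar m\}}4m\Lambda\cdot3\sqrt{2/m}+\frac{3T}{\sqrt{\bar m}}+88\,\bar m\Psi\ \lesssim\ \Lambda\sqrt{\bar m}+\frac T{\sqrt{\bar m}}+\bar m\Psi.$$
Since $m^*/2<\bar m\le m^*$, this is $O(\sqrt{T\Lambda}+\Psi^{1/3}T^{2/3})$. Theorem 1 gives the matching lower bound. ∎

## Appendix D: Computing the Constants $\Psi$ and $\Gamma$

### D.1 Proof of Proposition 1

As $v$ increases, the set $\{i:Z_i>v\}$ has exactly $k$ elements on an interval of mean length $1/k$. On that interval it is a uniform $k$-set, independent of the length. This proves the formula for $\Psi$.

Since $\hat c$ is convex, Jensen's inequality gives $c([K])\le\Psi$. Every schedule satisfies $s/r(s)\le\int_0^sdx/r(x)\le1$. Hence $r(s)\ge s$, and $\Psi\le\Gamma$.

For the upper bound, define for $n\ge1$
$$\varphi_n(s)=4e^{(s-\ln n)/2}\,\mathbf 1\{s\ge\ln n\}.$$
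Then $\int_{\ln n}^\infty ds/\varphi_n(s)=1/2$ and $\mathbb E\,\varphi_n(Z_i)=8/n$. With $a=2\ln(1+\ln K)$, the function $a(1+s)+\varphi_K(s)$ is a schedule. By (F1),
$$\Gamma\le a\big(c([K])+\Psi\big)+8c_{\max}\le(2a+8)\Psi.$$

For per-arm prices, $\hat c(y)=\sum_ic_iy_i$, so $\Psi=C$. By Cauchy–Schwarz, every schedule satisfies
$$\mathbb E\,r(Z_i)\ge\int_0^\infty r(s)e^{-s}\,ds\int_0^\infty\frac{ds}{r(s)}\ge\Big(\int_0^\infty e^{-s/2}\,ds\Big)^2=4.$$
Equality holds for $r(s)=2e^{s/2}$. ∎

### D.2 Proof of Equation (2)

Here $\hat c(y)=\sum_Gc_G\max_{i\in G}y_i$, so $\Psi=\sum_Gc_G\sum_{k\le|G|}1/k$. Give each arm of $G$ the schedule $2\ln|G|+\varphi_{|G|}(s)$. This shows that $\Gamma\le\sum_Gc_G(2\ln|G|+8)$. Together with $\Psi\le\Gamma$, this proves (2). ∎

### D.3 Proof of Proposition 4

The price is a nondecreasing concave function of $|S|$, so it satisfies Assumption 1. By Jensen's inequality,
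$$\Psi\le\sum_{k=1}^L4^{-k}\int_0^\infty\min\{1,e^{4^k-s}\}\,ds=\sum_{k=1}^L(1+4^{-k})\le2L.$$

The set of schedules is convex. For this price, the objective defining $\Gamma$ is convex and invariant under permutations of the arms. By averaging, we may assume that all arms use the same schedule $r$.

Let $Y_k=e^{4^k}|\{i:Z_i\ge4^k\}|/K$. Since $K\ge e^{4^k}$, we have $\mathbb EY_k=1$ and $\mathbb EY_k^2\le2$. Hence $\mathbb E\min\{1,Y_k\}\ge\mathbb E[Y_k-Y_k^2/4]\ge1/2$. The Lovász extension is linear in the price, so
$$\mathbb E\,\hat c(r(Z))\ge\frac12\sum_{k=1}^L4^{-k}r(4^k).$$
Integrating $1/r$ over the intervals $[4^{k-1},4^k]$ gives $\sum_{k=1}^L4^k/r(4^k)\le4/3$. By Cauchy–Schwarz, $\sum_{k=1}^L4^{-k}r(4^k)\ge3L^2/4$. Therefore $\Gamma\ge3L^2/8$. ∎
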